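# An Exact Sum Rule for the Number of 3D CSC Dubins Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CSC path consists of a circular arc, a straight segment, and a second circular arc. In 3D, most distant goals are reached by four such paths, but some goals have fewer and some have more. We prove that when both arcs have the same radius $r$, the missing and extra paths cancel exactly: the number of paths minus four has integral zero over all goal positions and uniformly distributed headings. For unequal radii the integral is negative, and we evaluate it as an elliptic integral. The cancellation depends on six-path goals arbitrarily far from the start, whose volume beyond distance $R$ is $12\pi r^4(\log R)/R+O(1/R)$. As a result, every bounded sampling region containing the ball of radius $4r$ about the start has a mean below four. We also find the exact expected number of CSC paths on the unit 3-sphere, with segments shorter than a great circle.

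## I. Introduction and Related Work

Dubins showed in 1957 that a shortest planar path of bounded curvature has the form CSC or CCC, where C is an arc of minimum radius and S is a straight segment [1]. In 3D, shortest paths can also be helicoidal [2], but CSC paths remain attractive because they are easy to describe and follow.

A generic goal in the plane has at most four CSC paths, one for each pair of turning directions. Hota and Ghose computed up to four in 3D [3]. Baez, Navkar, and Becker solved the 3D problem as the inverse kinematics of an RRPRR arm and discovered goals with five, six, and seven paths [4]. They also tabulated the count for one million random goals in a cube. Xu, Baryshnikov, and Sung reduced the problem to two unknowns and mapped the count numerically, leaving a rigorous study of the solution space for future work [5].

This paper asks what the table in [4] becomes when the cube is replaced by all of space. Does the third dimension supply more extra paths than the turning constraint removes, or fewer? The table has mean $3.93$, which suggests fewer. We prove that for a common turning radius the two totals are equal, and that the apparent deficit is made up by distant goals. We know of no earlier exact formula for these statistics.

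Averaging a solution count by integrating a Jacobian is standard in integral geometry [6], and our computation on the 3-sphere is in the spirit of the zonoid calculus of [7]. For distant goals we borrow two ideas from gravitational lensing. One is counting images by Morse theory [9]. The other is the astroid caustic of an isothermal lens with external shear [8].

### A. Problem statement

The path starts at the origin with heading $v_0=[0,0,1]^\top$, and its arcs have radii $r_1,r_2>0$. The Dubins case is $r_1=r_2=r$. As in [4], the inputs are bending angles $\psi_1,\psi_2\in[0,2\pi)$, orientations $\phi_1,\phi_2\in[0,2\pi)$, and a segment length $d\ge0$. Put $e=[\cos\phi_1,\sin\phi_1,0]^\top$ and

$$
\begin{aligned}
u&=\cos\psi_1\,v_0+\sin\psi_1\,e, & n_1&=\cos\psi_1\,e-\sin\psi_1\,v_0,\\
m_i&=u\times n_i, & n_2&=\cos\phi_2\,n_1+\sin\phi_2\,m_1 .
\end{aligned}
$$

The segment has direction $u$, and $n_i$ points from the segment toward the center of arc $i$. With $y_i=1-\cos\psi_i$, the goal heading and position are

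$$
v_g=\cos\psi_2\,u+\sin\psi_2\,n_2,\qquad x=(d+s)u+w, \tag{1}
$$

where

$$
s=r_1\sin\psi_1+r_2\sin\psi_2,\qquad w=r_2y_2n_2-r_1y_1n_1 .
$$

The vector $w$ is perpendicular to $u$. Since $su+w$ is the sum of the chords of the two arcs,

$$
s^2+|w|^2\le R_0^2,\qquad R_0:=2(r_1+r_2). \tag{2}
$$

Let $N(x,v_g)$ be the number of solutions of (1). Distinct solutions give distinct paths for almost every goal. We measure sets of goals by $\mu$, the product of volume on $\mathbb R^3$ and the uniform probability measure on $S^2$. The problem is to evaluate $\int(N-4)\,\mathrm d\mu$. Constants in $O(\cdot)$ may depend on $r_1$ and $r_2$.

## II. Model

We use the arm of [4], whose joints are $\phi_1,\psi_1,d,\phi_2,\psi_2$. Define

$$
a=r_1\tan\frac{\psi_1}{2},\qquad b=r_2\tan\frac{\psi_2}{2},\qquad
Q(d)=d^2+(a+b)d+ab\sin^2\phi_2 .
$$

Up to sign, $a$ and $b$ are the two unknowns of [5].

**Lemma 1.** *With respect to volume on $\mathbb R^3$ and area on $S^2$, the map (1) has absolute Jacobian $|\sin\psi_1\sin\psi_2\,Q(d)|$ wherever $\psi_1,\psi_2\ne\pi$.*

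*Proof.* Add a sixth joint that rolls about the goal axis. The Jacobian is then the determinant of the six joint twists, which has the same absolute value in every orthonormal frame.

Parametrize the line of the segment by arc length $\tau$, with $\tau=0$ at the end of the first arc. Each twist induces a velocity along this line, whose normal component we call $J(\tau)$. The joints $d$ and $\phi_2$ are the unit translation along the line and the unit rotation about it, and they have $J=0$. The other four coordinates of a twist are $(J(0),J'(0))$. It therefore suffices to take the determinant of the four fields in Table I.

**Table I.** Normal velocities along the segment.

| Joint | $J(\tau)$ |
|---|---|
| $\psi_1$ | $\tau\,n_1$ |
| $\phi_1$ | $\sin\psi_1\,(\tau+a)\,m_1$ |
| $\psi_2$ | $(\tau-d)\,n_2$ |
| roll | $-\sin\psi_2\,(\tau-d-b)\,m_2$ |

Each entry comes from a cross product with the joint axis. For example, the second is $v_0\times\big((\tau+r_1\sin\psi_1)u-r_1y_1n_1\big)$.

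Write $W(f,g)=fg'-f'g$. Expanding in the basis $n_1,m_1$ shows that four fields $f_1n_1,\ g_1m_1,\ f_2n_2,\ g_2m_2$ have determinant

$$
\pm\big[\cos^2\phi_2\,W(f_1,f_2)W(g_1,g_2)+\sin^2\phi_2\,W(f_1,g_2)W(g_1,f_2)\big]. \tag{3}
$$

After the factor $-\sin\psi_1\sin\psi_2$ is removed, the bracket equals

$$
\cos^2\phi_2\;d(d+a+b)+\sin^2\phi_2\,(d+a)(d+b)=Q(d).\qquad\blacksquare
$$

We absorb the sines into a probability distribution. Let the four angles be independent, with $\phi_i$ uniform and $\psi_i$ of density $|\sin\psi_i|/4$. Then $y_i$ is uniform on $[0,2]$, and the sign $\sigma_i$ of $\sin\psi_i$ is an independent fair sign. Moreover,

$$
\Pr(|a|>\ell)=\frac{r_1^2}{r_1^2+\ell^2},\qquad \Pr(|b|>\ell)=\frac{r_2^2}{r_2^2+\ell^2}. \tag{4}
$$

In particular $|a|$, $|b|$, $|ab|$, and $\min(|a|,|b|)^3$ have finite means.

Let $R>R_0$. By (1) and (2), a path ends in the ball $|x|\le R$ exactly when $0\le d\le D$, where

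$$
D=t-s,\qquad t=\sqrt{R^2-|w|^2}.
$$

The area formula states that the integral of the number of preimages of a smooth map equals the integral of its absolute Jacobian. It gives

$$
\int_{|x|\le R}N\,\mathrm d\mu=16\pi\,\mathbb E\int_0^D|Q| . \tag{5}
$$

Here and below, an integral with no stated variable is taken over $d$.

By (5), $N$ is finite almost everywhere. The map (1) is polynomial in $d$ and the sines and cosines, and the fibers of a semialgebraic map have a uniformly bounded number of components [10]. Hence $N$ is bounded by a constant almost everywhere.

## III. Solution

We now expand (5) through its constant term as $R\to\infty$.

### A. Initial setup

Write $|Q|=Q+2Q_-$, where $Q_-=\max(-Q,0)$. The signed part is

$$
\int_0^DQ=\frac{D^3}{3}+\frac{(a+b)D^2}{2}+abD\sin^2\phi_2 .
$$

Average over $\sigma_1$ and $\sigma_2$, which do not affect $t$. We have $a\sin\psi_1=r_1y_1$, $b\sin\psi_2=r_2y_2$, and $\sin^2\psi_i=y_i(2-y_i)$. The average is therefore

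$$
\frac{t^3}{3}+t\sum_i r_i^2\,y_i(1-y_i).
$$

Since $\mathbb E|w|^2=\frac43(r_1^2+r_2^2)$ and $\mathbb E\,y_i(1-y_i)=-\frac13$, its mean is $R^3/3-(r_1^2+r_2^2)R+O(1/R)$. Subtracting four times the volume of the ball from (5) gives

$$
\int_{|x|\le R}(N-4)\,\mathrm d\mu
=32\pi\left[\mathbb E\int_0^DQ_--\frac{(r_1^2+r_2^2)R}{2}\right]+O(1/R). \tag{6}
$$

We split $Q_-$ into one term for each arc and an interaction term:

$$
Q_-=A+B+\Theta,\qquad A=(d^2+ad)_-,\qquad B=(d^2+bd)_- .
$$

### B. Eliminating the variable cutoff

We show that replacing $D$ by $R$ changes (6) by $o(1)$. Note that $|D-R|\le C$ for a constant $C$.

If $\max(|a|,|b|)\le d/3$, then $Q_-=A=B=0$. Otherwise, suppose that $|b|\le|a|$, the other case being symmetric. Then

$$
|\Theta|\le|Q-d^2-ad|+B\le2d|b|+|ab|\le7|ab| .
$$

Thus $|\Theta|\le7|ab|\,\mathbf 1\{\max(|a|,|b|)>d/3\}$ for all $d\ge0$. Dominated convergence gives $\mathbb E\int_R^D\Theta\to0$.

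Between $R$ and $D$, the function $A$ vanishes unless $|a|\ge R-C$. On that event, $A(d)=A(R)+O(|a|)$ and $A(R)\le R|a|$. Also $|\sin\psi_1|=r_1y_1/|a|=O(1/R)$, so $D-R=-r_2\sin\psi_2+O(1/R)$. Consequently

$$
\int_R^DA=-r_2\sin\psi_2\,A(R)+O\big(|a|\,\mathbf 1\{|a|\ge R-C\}\big).
$$

The first term has mean zero by independence, and the mean of the second tends to zero. The same argument applies to $B$.

### C. Solving for the single-arc terms

By (4),

$$
\mathbb E A(d)=\frac d2\int_d^\infty\Pr(|a|>\ell)\,\mathrm d\ell=\frac{r_1d}{2}\arctan\frac{r_1}{d}.
$$

Integrating this and the corresponding expression for $B$ gives

$$
\mathbb E\int_0^R(A+B)=\frac{(r_1^2+r_2^2)R}{2}-\frac{\pi}{8}(r_1^3+r_2^3)+o(1). \tag{7}
$$

### D. Solving for the interaction term

Let $\bar\Theta$ be the conditional mean of $\Theta$ given $|a|$ and $|b|$. We first bound it from below. Suppose again that $|b|\le|a|$. The function $Q_-$ is convex in $b$, so its average over the sign of $b$ is at least its value $A$ at $b=0$. Hence

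$$
\bar\Theta(d)\ge-\tfrac12\,d\,\max(|b|-d,0),
\qquad
\mathbb E\int_0^\infty\bar\Theta_-\le\tfrac1{12}\,\mathbb E\min(|a|,|b|)^3<\infty. \tag{8}
$$

If a monic quadratic has real roots a distance $\Delta$ apart, its negative part has integral $\Delta^3/6$ over the real line. For $Q$,

$$
\Delta^2=(a+b)^2-4ab\sin^2\phi_2=\big|a+b\exp(2\mathrm i\phi_2)\big|^2 .
$$

Reversing the signs of both $a$ and $b$ is equivalent to reversing $d$. On average, the half-line $d\ge0$ therefore carries half of the integral. The same holds for $A$ and $B$.

Let $Z_1,Z_2$ be complex random variables with moduli $|a|,|b|$ and independent uniform phases. We obtain

$$
\int_0^\infty\bar\Theta=\frac{\kappa}{12},\qquad
\kappa=\mathbb E\big[\,|Z_1+Z_2|^3\;\big|\;|a|,|b|\,\big]-|a|^3-|b|^3. \tag{9}
$$

By Jensen's inequality, $\kappa\ge(a^2+b^2)^{3/2}-|a|^3-|b|^3\ge0$. We may thus compute $\mathbb E\kappa$ by conditioning, even though its three terms have infinite means.

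By (4), we can realize $Z_i$ as $r_i\zeta_i/\sqrt{G_i}$, where the $\zeta_i$ are standard complex Gaussians, the $G_i$ are exponential with mean one, and all four are independent. Given $G_1$ and $G_2$, the sum $Z_1+Z_2$ is Gaussian. Therefore

$$
\mathbb E[\kappa\mid G_1,G_2]=\Gamma(\tfrac52)\left[\Big(\frac{r_1^2}{G_1}+\frac{r_2^2}{G_2}\Big)^{3/2}-\frac{r_1^3}{G_1^{3/2}}-\frac{r_2^3}{G_2^{3/2}}\right].
$$

Write $G_1=G\sin^2\omega$ and $G_2=G\cos^2\omega$. Then $G$ and $\omega$ are independent, $\mathbb E\,G^{-3/2}=\sqrt\pi$, and $\omega$ has density $\sin2\omega$ on $(0,\pi/2)$. With $q=(r_1^2\cos^2\omega+r_2^2\sin^2\omega)^{1/2}$,

$$
\mathbb E\kappa=\frac{3\pi}{2}\int_0^{\pi/2}\frac{q^3-r_1^3\cos^3\omega-r_2^3\sin^3\omega}{\sin^2\omega\,\cos^2\omega}\,\mathrm d\omega .
$$

The numerator vanishes to second order at both ends. Integrating by parts, with $-2\cot2\omega$ as the antiderivative of $1/(\sin^2\omega\cos^2\omega)$, gives

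$$
\mathbb E\kappa=\frac{9\pi}{2}\int_0^{\pi/2}\big[(r_2^2-r_1^2)q+r_1^3\cos\omega-r_2^3\sin\omega\big]\cos2\omega\,\mathrm d\omega .
$$

The last two terms contribute $(r_1^3+r_2^3)/3$ to the integral. For the first term, integrate by parts again and use

$$
(r_2^2-r_1^2)^2\sin^2\omega\cos^2\omega=(q^2-r_1^2)(r_2^2-q^2).
$$

It contributes $-I$, where

$$
I=\int_{\min(r_1,r_2)}^{\max(r_1,r_2)}\sqrt{(q^2-r_1^2)(r_2^2-q^2)}\;\mathrm dq .
$$

In particular $\mathbb E\kappa$ is finite. By (8) and (9), $\mathbb E\int_0^\infty|\bar\Theta|$ is finite too, so

$$
\lim_{R\to\infty}\mathbb E\int_0^R\Theta=\frac{\mathbb E\kappa}{12}=\frac{\pi}{8}(r_1^3+r_2^3)-\frac{3\pi}{8}I .
$$

Substituting this and (7) into (6) yields

$$
\lim_{R\to\infty}\int_{|x|\le R}(N-4)\,\mathrm d\mu=-12\pi^2I. \tag{10}
$$

## IV. Special Cases

Equation (10) is so far only a limit over balls. The next three subsections determine which distant goals have $N\neq4$, and this will give absolute convergence. The last subsection treats the 3-sphere.

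### A. Configurations with at least four solutions

**Lemma 2.** *For almost every goal with $|x|>R_0$, the number $N$ is even and at least four.*

*Proof.* For $u\in S^2$, let $\theta_1$ and $\theta_2$ be its angular distances from $v_0$ and $v_g$. Put $h(\theta)=\theta-\sin\theta$. For each of the four sign pairs $\sigma=(\sigma_1,\sigma_2)$, define

$$
F_\sigma(u)=x\cdot u+\sigma_1r_1h(\theta_1)+\sigma_2r_2h(\theta_2).
$$

If $u\notin\{\pm v_0,\pm v_g\}$, then $u$ and $\sigma$ determine both arcs up to translation, with $\sigma_1\nabla\theta_1=n_1$ and $\sigma_2\nabla\theta_2=-n_2$. Hence

$$
\nabla F_\sigma=x-(x\cdot u)u-w .
$$

A critical point thus solves (1) with $d=x\cdot u-s$. At such a point, (2) gives $(x\cdot u)^2=|x|^2-|w|^2>s^2$. So $d\ge0$ exactly when $u$ lies in the hemisphere $H=\{x\cdot u\ge0\}$. Paths with $\sin\psi_1\sin\psi_2=0$ reach only a null set of goals. It remains to count the critical points of the four functions in $H$.

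The gradient points inward along $\partial H$, because $|w|<|x|$. The function $F_\sigma$ is $C^2$ except at the two *cone points* $-v_0$ and $-v_g$. At distance $\rho$ from cone point $i$,

$$
\nabla F_\sigma=U_i-\sigma_ir_i(1+\cos\rho)\nabla\rho ,
$$

where $U_i$ is continuous there and does not depend on $\sigma_i$.

After discarding a null set of goals, we may assume the following:

- $v_g\ne\pm v_0$, and neither $v_0$ nor $v_g$ is critical.
- Neither cone point lies on $\partial H$, and $|U_i|\ne2r_i$ at cone point $i$.
- All critical points are nondegenerate. This follows from Sard's theorem, since varying $x$ moves the gradient in every tangent direction.

If $|U_i|>2r_i$, multiply the radial term by a cutoff function of $\rho$ that vanishes near zero. This smooths the cone without creating critical points. If $|U_i|<2r_i$, the gradient is transverse to small circles about the cone point. The point is then a peak when $\sigma_i=+1$ and a pit when $\sigma_i=-1$.

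Remove small discs around the $k_+$ peaks and $k_-$ pits in $H$, and call the remaining surface $M$. The gradient enters $M$ along a set $\partial_{\rm in}$ of $k_-+1$ boundary circles and leaves along the others.

We apply the Morse inequalities for a gradient transverse to the boundary [11]. If $c_j$ counts the critical points of index $j$, they state that $c_j\ge\operatorname{rank}H_j(M,\partial_{\rm in})$ and $c_0-c_1+c_2=\chi(M,\partial_{\rm in})$. Since $M$ is connected, this gives

$$
c_1\ge k_-,\qquad c_0+c_1+c_2=1-k_+-k_-+2c_1 .
$$

Reversing $\sigma_i$ exchanges a peak and a pit at cone point $i$, so $\sum_\sigma k_+=\sum_\sigma k_-$. Therefore $N=4+2\sum_\sigma(c_1-k_-)$. $\blacksquare$

### B. Configurations with exactly four solutions

Let $R=|x|$ be large and put $\hat x=x/R$. By (1) and (2), every path has $u$ within angle $2R_0/R$ of $\hat x$.

The spherical Hessian of $h(\theta_i)$ has eigenvalues

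$$
\sin\theta_i\ \text{ along }\nabla\theta_i,\qquad \sin\theta_i-\tan(\theta_i/2)\ \text{ across it}. \tag{11}
$$

At distance $\delta$ from the cone point, this Hessian has norm $O(1/\delta)$ and local Lipschitz constant $O(1/\delta^2)$. The bounds also hold at $\theta_i=0$, where $h$ is $\theta_i^3$ times a smooth function of $\theta_i^2$.

Fix a large constant $K$, and suppose $\hat x$ is at least $K/R$ from both cone points. The Hessian of $x\cdot u$ is $-(x\cdot u)\,\mathrm{Id}$, and it dominates the other terms on the cap of radius $2R_0/R$ about $\hat x$. Each $F_\sigma$ is strictly concave on that cap, so it has at most one critical point there. By Lemma 2, $N=4$ for almost every such goal.

### C. Configurations with six solutions

Let $\Pr_R$ denote probability when $|x|=R$ and $\hat x,v_g$ are independent and uniform.

**Lemma 3.** *For almost every large $R$,*

$$
\Pr\nolimits_R(N=6)=\frac{3r_1^2r_2^2\log R}{R^4}+O(R^{-4}),\qquad \Pr\nolimits_R\big(N\notin\{4,6\}\big)=O(R^{-4}).
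$$

*Proof.* By Section IV-B, we need only consider $\hat x$ within $K/R$ of a cone point. Let $\gamma$ be the angle between $v_0$ and $v_g$, and let $L\gg K$ be a constant. Those goals that also have $\gamma<L/R$ have probability $O(R^{-4})$. We may therefore assume

$$
\varepsilon:=\frac1{\gamma R}\le\frac1L .
$$

Note that $1/R=O(\varepsilon)$. The caps about the two cone points are now disjoint. The functions $F_\sigma$ are symmetric in the two ends of the path, so it suffices to treat the cap about $-v_0$. There the first arc is nearly a half turn.

*Reduction to one equation.* Fix $\sigma_2$ and write $\psi_1=\pi-\rho$. Here $\rho$ may have either sign, and $|\rho|\le(K+2R_0)/R$. In normal coordinates about $-v_0$, the direction $u$ is the point $z=\rho e$ of the plane $v_0^\perp$. Let $f(z)$ be $x\cdot u+\sigma_2r_2h(\theta_2)$ in these coordinates. Since $n_1=-\partial u/\partial\rho$, the paths correspond to the solutions $(\rho,\phi_1)$ of

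$$
\nabla f(\rho e)=r_1(1+\cos\rho)\,e. \tag{12}
$$

Rotate about $v_0$ so that $v_g$ projects onto the positive first axis. Let $x_\perp$ be the projection of $x$ onto $v_0^\perp$, and put

$$
p=x_\perp-\sigma_2r_2(1+\cos\gamma)\begin{bmatrix}1\\0\end{bmatrix},\qquad
\beta=\frac{\sigma_2r_2\cot(\gamma/2)}{R},\qquad
\Pi=\begin{bmatrix}0&0\\0&1\end{bmatrix}.
$$

Then $p=\nabla f(0)$ is bounded and $\beta=O(\varepsilon)$. By (11), the Hessian of $f$ at $0$ is $-\lambda\,\mathrm{Id}-R\beta\Pi$, with $\lambda=R+O(1)$.

On $|z|=O(1/R)$, the Hessian of $f$ varies by $O(R\varepsilon^2)$. Indeed, the term $x\cdot u$ contributes $O(R|z|^2+|x_\perp||z|)$, and the other term contributes $O(|z|/\gamma^2)$. With $\eta=\lambda\rho$, equation (12) becomes

$$
p-(\eta+2r_1)e-\beta\eta\,\Pi e=O(\varepsilon^2). \tag{13}
$$

The error bound also holds for first derivatives in $\eta$ and $\phi_1$, and its constant does not depend on $L$.

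For large $L$, the $e$-component of (13) has a unique solution $\eta(\phi_1)=p\cdot e-2r_1+O(\varepsilon)$, with the error measured in $C^1$. Substitute this into the component along $e'=\partial e/\partial\phi_1$. The remaining equation is

$$
\Phi(\phi_1):=p\cdot e'+\beta r_1\sin2\phi_1=O(\varepsilon|p|+\varepsilon^2), \tag{14}
$$

again with the error measured in $C^1$.

*Counting its roots.* Direct expansion gives

$$
\Phi^2+(\Phi')^2=\left|\,p-2\beta r_1\begin{bmatrix}\cos^3\phi_1\\-\sin^3\phi_1\end{bmatrix}\right|^2. \tag{15}
$$

The curve on the right is an astroid enclosing area $\frac{3\pi}{2}\beta^2r_1^2$. It is the weak-shear form of the lens caustic in [8].

Off the astroid, all roots of $\Phi$ are simple, so their number is locally constant in $p$. Taking $p=0$ shows that there are four roots inside. Taking $|p|$ large shows that there are two outside.

Let $\delta$ be the distance from $p$ to the astroid. The error in (14) is $O(\varepsilon\delta+\varepsilon^2)$. If $L$ and a constant $C_1$ are large, this is less than $\delta/2$ whenever $\delta\ge C_1\varepsilon^2$. By (15), the roots then stay simple as the error term is scaled from zero to its full size. Hence (14) has the same number of roots as $\Phi$. The excluded layer $\delta<C_1\varepsilon^2$ has area $O(\varepsilon^3)$.

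*Integrating over the goals.* The vector $x_\perp$ has density $(1+O(R^{-2}))/(4\pi R^2)$ on the cap, and $\gamma$ has density $\frac12\sin\gamma$. The excluded layers have probability

$$
O\Big(R^{-2}\int_{L/R}^{\pi}(\gamma R)^{-3}\gamma\,\mathrm d\gamma\Big)=O(R^{-4}).
$$

The $x_\perp$-plane contains one astroid for each $\sigma_2$, and both lie inside the projected cap when $K$ is large. Apart from the layers, $N=4$ outside both astroids and $N=6$ inside exactly one.

For $\gamma>\pi/2$, the astroids have area $O(R^{-2})$ and contribute probability $O(R^{-4})$. For $\gamma\le\pi/2$, their centers are at least $2r_2$ apart, so they are disjoint when $L$ is large. Up to $O(R^{-4})$, their total probability is

$$
\int_{L/R}^{\pi/2}\frac{3\pi r_1^2r_2^2\cot^2(\gamma/2)}{R^2}\cdot\frac{1}{4\pi R^2}\cdot\frac{\sin\gamma}{2}\,\mathrm d\gamma
=\frac{3r_1^2r_2^2\log R}{2R^4}+O(R^{-4}).
$$

The cap about $-v_g$ contributes the same amount. $\blacksquare$

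### D. Paths in the 3-sphere

On the unit sphere $S^3\subset\mathbb R^4$, let the arcs lie on circles of geodesic radii $r_1,r_2\in(0,\pi/2)$. Let the segment be a geodesic of length $d\in[0,2\pi)$. The space of positions and headings has finite volume $2\pi^2\cdot4\pi$, so the number of paths $N_S$ to a uniform goal has an ordinary expectation.

The proof of Lemma 1 applies with $SO(4)$ as the group of rigid motions. In this subsection put

$$
a=\sin r_1\tan(\psi_1/2),\qquad b=\sin r_2\tan(\psi_2/2).
$$

The segment is $X(\tau)=\cos\tau\,X(0)+\sin\tau\,u$. If $e$ is the initial unit normal, then $X(0)\cdot e=y_1\sin r_1\cos r_1$ and $u\cdot e=\cos r_1\sin\psi_1$. The joint $\phi_1$ moves $X(\tau)$ with velocity $(X(\tau)\cdot e)\,m_1$. The joint $\psi_1$ moves $X(0)$ along $u$ and turns $u$ toward $n_1$ at rate $\cos r_1$. The other end is symmetric, so the four fields of Table I become

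$$
\begin{aligned}
&\cos r_1\sin\tau\;n_1, &&\cos r_1\sin\psi_1\,(\sin\tau+a\cos\tau)\,m_1,\\
&\cos r_2\sin(\tau-d)\;n_2, &&-\cos r_2\sin\psi_2\,\big(\sin(\tau-d)-b\cos(\tau-d)\big)\,m_2 .
\end{aligned}
$$

By (3), the absolute Jacobian is $\cos^2r_1\cos^2r_2\,|\sin\psi_1\sin\psi_2\,Q_S|$, where

$$
2Q_S=1-ab\cos2\phi_2-(1-ab)\cos2d+(a+b)\sin2d .
$$

Give the angles the distribution of Section II, and let $d$ be uniform. As before, let $Z_1,Z_2\in\mathbb R^2$ have lengths $|a|,|b|$ and independent uniform directions. Put $Y_i=(1,Z_i)\in\mathbb R^3$. Then $2Q_S$ has the same distribution as $Y_1\cdot Y_2+|Y_1||Y_2|\cos\omega$, with $\omega$ uniform and independent.

Let $\xi=(\xi_0,\xi_\perp)$ be an independent standard Gaussian vector in $\mathbb R^3$. Polar coordinates in the plane of $Y_1,Y_2$ and the product formula for cosines give

$$
\mathbb E_\omega\big|\,Y_1\cdot Y_2+|Y_1||Y_2|\cos\omega\,\big|=\mathbb E_\xi\big[\,|\xi\cdot Y_1|\,|\xi\cdot Y_2|\,\big].
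$$

The area formula therefore reads

$$
\mathbb EN_S=8\cos^2r_1\cos^2r_2\;\mathbb E\big[\,|\xi\cdot Y_1|\,|\xi\cdot Y_2|\,\big].
$$

For fixed $\xi$, the two factors are independent. By (4) with $\sin r_i$ in place of $r_i$, the variable $T=\xi_\perp\cdot Z_i$ has density $c^2/\big(2(c^2+T^2)^{3/2}\big)$, where $c=|\xi_\perp|\sin r_i$. Integration gives $\mathbb E_T|\xi_0+T|=\sqrt{\xi_0^2+c^2}$. Hence

$$
\mathbb EN_S=8\cos^2r_1\cos^2r_2\;\mathbb E_\xi\prod_{i=1}^2\sqrt{\xi_0^2+|\xi_\perp|^2\sin^2r_i}. \tag{16}
$$

## V. Results

**Theorem 1 (distant goals).** *For fixed $r_1,r_2>0$, as $R\to\infty$,*

$$
\mu\{|x|>R,\ N=6\}=12\pi r_1^2r_2^2\,\frac{\log R}{R}+O(1/R),
$$

*and $\mu\{|x|>R,\ N\notin\{4,6\}\}=O(1/R)$.*

*Proof.* Integrate Lemma 3 against $4\pi R^2\,\mathrm dR$. $\blacksquare$

**Theorem 2 (sum rule).** *For all $r_1,r_2>0$, the function $N-4$ is absolutely integrable on $\mathbb R^3\times S^2$, and*

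$$
\int(N-4)\,\mathrm d\mu=-12\pi^2\int_{\min(r_1,r_2)}^{\max(r_1,r_2)}\sqrt{(q^2-r_1^2)(r_2^2-q^2)}\;\mathrm dq .
$$

*This is zero if and only if $r_1=r_2$. In that case the volumes $V_k=\mu\{N=k\}$ satisfy*

$$
\sum_{k<4}(4-k)V_k=\sum_{k>4}(k-4)V_k<\infty .
$$

*Proof.* By Theorem 1, the set where $N\ne4$ has finite measure. By Section II, $N$ is bounded almost everywhere. The integral therefore converges absolutely and equals the limit (10). $\blacksquare$

**Corollary (bounded samples).** *Let $r_1=r_2=r$. Sample $v_g$ uniformly, and independently sample $x$ uniformly from a bounded measurable set containing the ball $|x|\le4r$. Then the mean of $N$ is strictly less than four. For the ball $|x|\le R$, the mean is*

$$
4-\frac{18r^4\log R}{R^4}+O(R^{-4}).
$$

*Proof.* By Theorem 2, the integrals of $N-4$ inside and outside the set are opposite. The outside integral is positive by Lemma 2 and Theorem 1. For a ball it equals $24\pi r^4(\log R)/R+O(1/R)$. $\blacksquare$

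**Theorem 3 (3-sphere).** *On the unit 3-sphere, with geodesic radii $r_1,r_2\in(0,\pi/2)$ and segment length less than $2\pi$, the expected number of CSC paths to a uniform goal is*

$$
24\cos^2r_1\cos^2r_2\int_0^1\sqrt{(\sin^2r_1+z^2\cos^2r_1)(\sin^2r_2+z^2\cos^2r_2)}\;\mathrm dz .
$$

*For $r_1=r_2=r$ it equals $8\cos^4r\,(1+2\sin^2r)$.*

*Proof.* In (16), $\mathbb E|\xi|^2=3$, and $z=|\xi_0|/|\xi|$ is uniform on $[0,1]$ and independent of $|\xi|$. $\blacksquare$

The corollary applies to the experiment of [4], which used $r=1$ and the cube $[-4,4]^3$. Table II converts the reported frequencies into contributions to the sum rule.

**Table II.** Frequencies from [4], weighted by $N-4$ and the volume $512$ of the cube.

| $N$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Frequency (%) | 2.59 | 8.48 | 84.1 | 3.35 | 1.44 | 0.006 |
| Contribution | −26.5 | −43.4 | 0 | 17.2 | 14.7 | 0.1 |

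The contributions total about $-38$. To the accuracy of these data, Theorem 2 says that the goals outside the cube carry an excess of about $+38$. That is more than the excess of about $32$ carried by all the five-, six-, and seven-path goals inside it.

## VI. Discussion

### A. Choice of radii

Equation (16) shows why equal radii are special on the sphere. Each arc contributes the support function of an ellipsoid, and the square roots disappear when the two ellipsoids agree. The elliptic term $I$ of the Euclidean calculation vanishes under the same condition.

The limit $r_2\to0$ gives an elementary check of Theorem 2. A generic point outside the torus swept by the first turning circle is reached by two CS paths, and a generic point inside is reached by one. Each is completed by two arcs of radius zero. The torus has volume $2\pi^2r_1^3$, so the integral should be $-4\pi^2r_1^3$, as the formula gives.

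### B. Comparison with the plane

No cancellation occurs in the plane. For each heading, the two paths that turn the same way twice exist for almost every position. Each of the other two fails on a disc of radius $2r$. The planar integral is therefore $-8\pi r^2$.

### C. Real solutions of the arm

The method of [4] finds the roots of a polynomial of degree twelve and discards solutions with $d<0$. The substitution $(\psi_i,n_i,d)\mapsto(2\pi-\psi_i,-n_i,-d)$ preserves both headings and reverses $x$. For almost every goal, the arm with unrestricted $d$ thus has $N(x,v_g)+N(-x,v_g)$ real solutions. For equal radii, Theorem 2 shows that this number minus eight also has integral zero.

## VII. Conclusions

This paper evaluated the total excess of 3D CSC paths over the usual count of four. The excess is zero for a common turning radius and negative for unequal radii. Part of the balance lies in thin astroid-shaped regions that extend to infinity, where one arc is nearly a half turn and six paths exist. The sum rule gives one relation among the volumes $V_k$, and their individual values remain open. It would also be interesting to know whether the same cancellation holds in hyperbolic 3-space.
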